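\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmrk}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title[]{Endogenous Selection without Monotonicity when Only Respondents Are Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies selection through a linear index of instruments whose random coefficients have an unknown square integrable density. The instruments are recorded for respondents only. We show that the law of the outcome is identified throughout the model if and only if the two-sided directions at infinity of the support of the instruments admit no continuous odd sign. So one instrument is never enough, two instruments with full support are, and two are not once an arbitrarily thin cone is removed from their support. We then take two heavy-tailed instruments, a bounded outcome with mean bounded away from zero, a coefficient density bounded in $L^2$, and response probabilities bounded away from zero at infinity. The minimax rate for the mean and for the Gini index is $n^{-2/9}$, whereas $n^{-1/3}$ is attainable if the instruments of nonrespondents are recorded.
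\end{abstract}
\maketitle

\section{Introduction}
Corrections for nonresponse usually start from a file which lists every sampled unit, including those who did not answer. Often there is no such file. An opt-in panel keeps no record of the people who ignored an invitation, and transaction data contain no rejected offers. The sample is then called truncated. At each value of an instrument, the researcher can learn the law of the outcome among respondents, but she cannot learn the response probability.

Under instrument monotonicity (see \cite{IA,V}), truncation leaves the classical large support argument intact. If everybody ends up responding when the instruments move in a known direction, then the respondents far in that direction are representative. This is identification at infinity (see \cite{Ch,H}). Gautier \cite{G}, building on \cite{HV,GH,GK}, gives up monotonicity and uses a selection equation with random coefficients. There may then be no direction in which everybody responds. Instead, the respondents at two opposite points at infinity partition the population, and Theorem 2 in \cite{G} adds up these two groups. The addition requires their sizes, which come from the instruments of the nonrespondents. We ask how much of this result survives without them.

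Truncated samples are treated in \cite{BK} with a parametric model. Other methods rely on population information about auxiliary variables, together with a parametric response model \cite{CK} or with the opposite exclusion restriction, under which the auxiliary variable does not affect response given the outcome \cite{D}. For the random coefficients binary choice model, \cite{GK,GlP} give rates for the density of the coefficients and \cite{GG} weakens the support conditions. These three papers, like \cite{G,GH}, observe the regressors whatever the binary decision. We are not aware of earlier results for this model under truncation.

Section \ref{s2} sets up the model. Section \ref{s3} shows that one instrument with full support can leave the mean of a binary outcome anywhere in $(0,1)$. Section \ref{s4} characterizes the supports for which the law of the outcome is identified throughout the model. The condition is topological and holds for two or more instruments with full support. Section \ref{s5} considers two instruments under tail, norm, and overlap bounds. It proves the lower bound $n^{-2/9}$ and gives an estimator which attains it, with no logarithmic loss. Section \ref{s6} draws the consequences for imputation and the Gini index. We do not determine the minimax rate for three or more instruments.

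\section{Preliminaries}\label{s2}
\subsection{Notations}
There are $d-1\ge1$ instruments. The surface measure on the unit sphere $\Sp^{d-1}$ is $\sigma$, $\be=(1,0,\dots,0)^\top$, and $H^+=\{\bs\in\Sp^{d-1}:s_1\ge0\}$. The equator is $\{s_1=0\}$. The odd part of a function $F$ on the sphere is $F^-(\bs)=(F(\bs)-F(-\bs))/2$. We write $W^r_k$ for the Sobolev space with $r$ derivatives in $L^k$, and $W^r=W^r_2$. Covariates are left out. The identification results apply conditionally on them.

\subsection{Baseline setup}
The outcome is a real random variable $Y$, the instruments are $\bZ\in\R^{d-1}$, and a unit responds when $R=1\{A+\bB^\top\bZ>0\}$ equals 1. Let $\bG$ and $\bS$ be the vectors $(A,\bB^\top)^\top$ and $(1,\bZ^\top)^\top$ divided by their norms, so that $R=1\{\bG^\top\bS>0\}$. A \emph{model} is a law of $(Y,\bG,\bZ)$ with $\PP(R=1)>0$ which satisfies the restrictions of Section 5.1 in \cite{G}, other than the one on the support of $\bZ$:
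\begin{align}
&\bS\text{ is independent of }(\bG,Y),\label{a1}\\
&\bG\text{ has a density }f\in L^2(\Sp^{d-1}),\label{a2}\\
&f(\bg)f(-\bg)=0\text{ for a.e. }\bg.\label{a3}
\end{align}
Our positive results do not use \eqref{a3}. All our counterexamples satisfy it.

For a bounded measurable $\phi$ and $\bs\in\Sp^{d-1}$, let
$$m=\E[\phi(Y)],\qquad p(\bs)=\PP(\bG^\top\bs>0),\qquad g(\bs)=\E[\phi(Y)1\{\bG^\top\bs>0\}].$$
By \eqref{a2}, $p$ and $g$ are continuous and
\begin{equation}\label{anti}
p(\bs)+p(-\bs)=1,\qquad g(\bs)+g(-\bs)=m.
\end{equation}
The second identity, used on the equator, is Theorem 2 in \cite{G}. The \emph{respondent law} is the law of $(Y,\bZ)$ given $R=1$. It reveals neither $p$ nor $g$. By \eqref{a1}, it amounts to the law of $\bS$ given $R=1$, which is proportional to $p\,d\PP_{\bS}$ with $\PP_{\bS}$ unknown, and to the ratios
$$q(\bs)=g(\bs)/p(\bs)=\E[\phi(Y)|\bS=\bs,R=1].$$

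\subsection{The hemispherical transform}
Let $\HH\psi(\bs)=\int1\{\bg^\top\bs>0\}\psi(\bg)d\sigma(\bg)$. Then $p=\HH f$ and $g=\HH[\E[\phi(Y)|\bG=\cdot]f]$. We use the following facts from \cite{R,GK}. For $\psi\in L^2(\Sp^{d-1})$,
\begin{equation}\label{hem}
\HH\psi=\frac12\int\psi\,d\sigma+\HH[\psi^-].
\end{equation}
Moreover, $\HH$ multiplies spherical harmonics of odd degree $l$ by a nonzero number of exact order $l^{-d/2}$. So it is an isomorphism from the odd functions in $L^2$ onto the odd functions in $W^{d/2}$, and its inverse $\HH^{-1}$ maps smooth odd functions to smooth odd functions.

\begin{lemma}\label{l1}
Let $F$ be smooth on $\Sp^{d-1}$, with $F(\bs)+F(-\bs)$ equal to a constant $c$ and $F(\be)=0$. There is a bounded function $\psi_F$, vanishing outside $\{\gamma_1<0\}$, such that $\HH\psi_F=F$ and $\int\psi_Fd\sigma=c$.
\end{lemma}
\begin{proof}
Take $\psi_F=2\HH^{-1}[F^-]1\{\gamma_1<0\}$. Its odd part is $\HH^{-1}[F^-]$ a.e., so $\HH\psi_F-F$ is constant by \eqref{hem}. This constant is zero because both functions vanish at $\be$. The integral follows from \eqref{hem}.
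\end{proof}

\section{Models with One Instrument}\label{s3}
With complete data, one instrument with full support identifies the law of $Y$. With respondents alone it can be of no use.

\begin{theorem}\label{t1}
Let $d=2$ and let $\nu$ be any law with support $\R$. For every $\theta\in(0,1)$, there is a model with binary $Y$, $\PP(Y=1)=\theta$, and $\mathrm{supp}(Z)=\R$, in which $Z$ given $R=1$ has law $\nu$ and
$$\PP(Y=1|Z=z,R=1)=e^z/(1+e^z).$$
\end{theorem}
\begin{proof}
Let $z_\theta=\log(\theta/(1-\theta))$. Take $Y$ Bernoulli with mean $\theta$ and $U$ standard exponential, with $Y$, $U$, and $Z$ independent, and set
$$R=1\{U+(2Y-1)(Z-z_\theta)>0\}.$$
The ratio $A/B$ has a bounded density with exponential tails, so $\bG$ has a bounded density on the circle. Also $A+Bz_\theta=U>0$, which gives \eqref{a3}. Given $Z=z$, the events $\{R=1,Y=1\}$ and $\{R=1,Y=0\}$ have probabilities
$$\theta\min(1,e^{z-z_\theta})\quad\text{and}\quad(1-\theta)\min(1,e^{z_\theta-z}).$$
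Their ratio is $e^z$ and their sum is at least $\min(\theta,1-\theta)$. Let the law of $Z$ be proportional to $\nu$ divided by this sum.
\end{proof}

\section{Supports Which Identify the Law of the Outcome}\label{s4}
A second instrument changes the picture. Suppose that $d\ge3$, that $\bZ$ has full support, and that $p>0$ on the equator. Then $q$ is identified on the equator by continuity, and \eqref{anti} gives
\begin{equation}\label{mix}
m=p(\bs)q(\bs)+(1-p(\bs))q(-\bs).
\end{equation}
The weight is unknown, but $m$ lies between $q(\bs)$ and $q(-\bs)$. The equator is connected, so the odd function $q(\bs)-q(-\bs)$ vanishes somewhere. This is the simplest case of the Borsuk--Ulam theorem. At such a point the weight does not matter. Hence
\begin{equation}\label{maxmin}
\E[\phi(Y)]=\max_{\bs:\ s_1=0}\min\left(q(\bs),q(-\bs)\right).
\end{equation}

We now drop the positivity of $p$ and allow any support. Fix a closed set $\mathcal{Z}\subseteq\R^{d-1}$ with at least two points. Let $K$ be the closure in $\Sp^{d-1}$ of the image of $\mathcal{Z}$ under the map which takes $\bZ$ to $\bS$, and let
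$$\Sigma=K\cap(-K).$$
This is a subset of the equator. It consists of the directions along which $\mathcal{Z}$ goes to infinity both ways. A \emph{sign} is a continuous odd map from $\Sigma$ to $\{-1,1\}$. The empty set has a sign.

\begin{theorem}\label{t2}
Consider the models with $\mathrm{supp}(\bZ)=\mathcal{Z}$.
\begin{enumerate}
\item If $\Sigma$ has no sign, then two models with the same respondent law have the same law of $Y$.
\item If $\Sigma$ has a sign, then there are two models, with binary $Y$ and bounded $f$, which have the same respondent law, the same response rate $\PP(R=1)$, and different values of $\E[Y]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Index the two models by $j=1,2$ and suppose that $m_1<m_2$ for some bounded $\phi$. Let $\nu$ be the common law of $\bS$ given $R=1$. The set
$$\mathcal{G}=\{\bs\in K:\ p_1(\bs)>0,\ p_2(\bs)>0,\ q_1(\bs)=q_2(\bs)\}$$
has $\nu$-measure 1. Write $q$ for the common value of $q_1$ and $q_2$ on $\mathcal{G}$. It is bounded. If $\bs\in K$ and $p_j(\bs)>0$ for some $j$, then every neighbourhood of $\bs$ has positive $\nu$-measure, so $\bs$ is in the closure $\overline{\mathcal{G}}$.

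We first check that $\Sigma\subseteq\overline{\mathcal{G}}$. Otherwise some $\bs\in\Sigma$ has $p_1(\bs)=p_2(\bs)=0$. By \eqref{anti}, $p_j(-\bs)=1$ and $q_j(-\bs)=m_j$. Then $-\bs\in\overline{\mathcal{G}}$ and both $q_j$ are continuous at $-\bs$, which forces $m_1=m_2$.

For $\bs\in\Sigma$, let $L(\bs)$ be the nonempty set of limits of $q$ along sequences in $\mathcal{G}$ which converge to $\bs$. Take $a\in L(\bs)$ and $b\in L(-\bs)$. Passing to the limit in $g_j=p_jq$ and using \eqref{anti} yields
$$m_j=p_j(\bs)a+(1-p_j(\bs))b,\qquad j=1,2.$$
So one of $a$ and $b$ is at most $m_1$ and the other is at least $m_2$. This holds for every such pair. Hence one of the sets $L(\bs)$ and $L(-\bs)$ lies in $(-\infty,m_1]$ and the other in $[m_2,\infty)$. Define $\tau(\bs)=1$ if $L(\bs)\subseteq[m_2,\infty)$ and $\tau(\bs)=-1$ otherwise. The map $\tau$ is odd. The graph of $L$ is compact, being the part above $\Sigma$ of the closure of the graph of $q$. So $\{\tau=1\}$ and $\{\tau=-1\}$ are closed and $\tau$ is a sign, a contradiction.

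(2) Let $\tau$ be a sign. The compact sets $\{\tau=1\}$ and $\{\tau=-1\}$ are disjoint and antipodal. So there is a smooth odd function $u$ with values in $[-1,1]$ which equals $\pm1$ near $\{\tau=\pm1\}$ and vanishes near $\pm\be$. If $\Sigma$ is empty, take $u=0$. The compact set
$$K_0=(K\cup\{\be\})\cap\mathrm{supp}(1-u^2)$$
contains $\be$ and is disjoint from $-K_0$, because $1-u^2$ vanishes near $\Sigma$. So there is a smooth $\chi$ with $\chi(\bs)+\chi(-\bs)=1$ and $\chi=0$ on $K_0$.

Let $f_*$ be the uniform density on $\{\gamma_1<0\}$ and $p=\HH f_*=\arccos(s_1)/\pi$, which is smooth away from $\pm\be$. For $a>0$, define
$$F_1=p(1-p)u,\qquad F_2=\tfrac12F_1+a\left((1-p)u^2+(1-u^2)\chi\right).$$
The functions $u$, $F_1$, and $F_2$ satisfy the assumptions of Lemma \ref{l1} with constants $0$, $0$, and $a$. Let $f^y$ denote the density of $\bG$ on the event $\{Y=y\}$. The first model is
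$$f^1=f_*/2+a\psi_u,\qquad f^0=f_*/2-a\psi_u,$$
and the second is
$$\tilde f^1=f^1+b\psi_{F_2},\qquad \tilde f^0=f^0+b(\psi_{F_1}-\psi_{F_2}).$$
For $a$ small and then $b\in(0,1)$ small, these functions are nonnegative and each pair has total mass 1. They are bounded and vanish outside $\{\gamma_1<0\}$, so \eqref{a2} and \eqref{a3} hold. The means of $Y$ are $1/2$ and $1/2+ab$.

Take $\phi(Y)=Y$ and let $\lambda=1+b(1-p)u>0$. The first model has response probability $p$ and $g=p/2+au$. In the second,
$$\tilde p=p+bF_1=\lambda p,\qquad \tilde g=g+bF_2=\lambda g+ab(1-u^2)\chi,$$
and the last term vanishes on $K$.

It remains to choose the laws of the instruments. We need a law $\PP_{\bS}$ with $\mathrm{supp}(\bZ)=\mathcal{Z}$ and $\int\lambda^{-1}d\PP_{\bS}=1$. If $\Sigma$ is empty, then $\lambda=1$ and any law with this support will do. Otherwise, any such law charges both $\{\lambda>1\}$ and $\{\lambda<1\}$, and reweighting these two sets gives the equality. Use $\PP_{\bS}$ in the first model and $\lambda^{-1}d\PP_{\bS}$ in the second. The measures $p\,d\PP_{\bS}$ and $g\,d\PP_{\bS}$ are then the same in both models. They determine the respondent law and the response rate. The latter is positive because $p$ vanishes only at $\be$.
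\end{proof}

When $d=2$, $\Sigma$ has at most two points and always has a sign. When $d=3$, the equator is a circle and $\Sigma$ has no sign exactly when it is the whole circle. Indeed, if $\Sigma$ misses a pair of antipodal points, one can assign $1$ and $-1$ to the two remaining arcs. So $\R^2$ and the lattice $\mathbb{Z}^2$ identify the law of $Y$, while the complement of an open cone does not, however thin the cone. For $d\ge4$, it is enough that $\mathcal{Z}$ contains an affine plane.

\begin{rmrk}
If $\bZ$ is observed for all units, the necessary and sufficient condition is $\Sigma\ne\emptyset$. Sufficiency follows from \eqref{anti}, as in \cite{G}. Necessity is the case $u=0$ of the proof above, where the two models have the same law of $(R,RY,\bZ)$.
\end{rmrk}
\begin{rmrk}
Part (2) does not say that every respondent law is ambiguous. By \eqref{mix}, each direction in $\Sigma$ at which $0<p<1$ places the law of $Y$ on a segment of probability measures. If two such segments are not collinear, their intersection is the law of $Y$. This cannot happen for a binary outcome.
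\end{rmrk}
\begin{rmrk}
Theorem 3 in \cite{G} identifies the joint law of $(Y,\bG)$. This does not survive truncation, even with full support. Take $Y$ independent of $\bG$ and any smooth odd $u\ne0$ vanishing near $\pm\be$. The densities $f_*$ and $f_*+b\psi_{F_1}$ give the same respondent law once the law of $\bS$ is reweighted by a multiple of $\lambda^{-1}$.
\end{rmrk}

\section{The Rate of Estimation with Two Instruments}\label{s5}
From now on $d=3$. We write $\bs=(t,\sqrt{1-t^2}\cos x,\sqrt{1-t^2}\sin x)^\top$, so that $d\sigma=dt\,dx$ and $-\bs$ has coordinates $(-t,x+\pi)$. Let $\mathcal{M}_M$ be the class of models such that
\begin{align}
&0\le Y\le1,\qquad \E[Y]\ge1/M,\qquad \|f\|_{L^2}\le M,\label{c1}\\
&\bS\text{ has a density between }1/M\text{ and }M\text{ on }H^+,\label{c2}\\
&p\ge1/M\text{ on the equator}.\label{c3}
\end{align}
Condition \eqref{c2} says that $\bZ$ has tails like a bivariate Cauchy vector. Condition \eqref{c3} says that $\PP(\bB^\top\boldsymbol{z}>0)\ge1/M$ for all $\boldsymbol{z}\ne0$, so there are compliers and defiers in every direction. Unless stated otherwise, the data are $n$ independent draws from the respondent law.

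We use standard properties of $W^{3/2}$ in dimension two (see, \emph{e.g.}, \cite{RS}). It is an algebra, composition with a smooth function maps its bounded sets to bounded sets, $W^2_{4/3}\subset W^{3/2}\subset W^1_4$ continuously, and $\|F\|_{W^{3/2}}^2\le C\|F\|_{W^1}\|F\|_{W^2}$.

\subsection{A Lower Bound}
The plane gives the researcher a crossing point in \eqref{maxmin}, but possibly only one antipodal pair of them. We construct two models whose respondent laws essentially differ only on two small rectangles next to this pair.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ with the following property. For all $M\ge13$ and $n\ge1$, $\mathcal{M}_M$ contains two models with binary outcomes and the same response rate, whose means differ by at least $2cn^{-2/9}$, and under which the laws of the data are within $1/4$ in total variation. Consequently, every estimator $\hat m$ satisfies
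$$\sup_{\mathcal{M}_M}\PP\left(|\hat m-\E[Y]|\ge cn^{-2/9}\right)\ge3/8.$$
\end{theorem}
\begin{proof}
Let $h=n^{-2/9}$, $\delta=h^{3/2}$, and $a=\kappa\sqrt h$, where $\kappa>0$ is a small absolute constant. The constants $C$ in this proof are absolute and do not depend on $\kappa$.

\emph{Step 1: two odd functions.} Fix a smooth odd $\eta:\R\to[-1,1]$ equal to 1 on $[1,\infty)$. Let $r=\sqrt{s_1^2+h^2}$ and
$$u(\bs)=\eta(s_3/r),\qquad w(\bs)=(1-u(\bs)^2)\,\eta(s_1/\delta).$$
Both are odd on the sphere. Let $E_1=\{|s_3|\le r\}$ and $E_2=E_1\cap\{|s_1|\le\delta\}$. Outside $E_1$ we have $u^2=1$. Since $\delta\le h\le r\le\sqrt2$, for $j=1,2$,
$$|\nabla^ju|\le Cr^{-j}1_{E_1},\qquad |\nabla^jw|\le C\left(r^{-j}1_{E_1}+\delta^{-j}1_{E_2}\right).$$
For fixed $t$, the values of $x$ in $E_1$ have measure at most $Cr$. Hence $\sigma(E_2)\le Ch\delta$ and $\int_{E_1}r^{-\alpha}d\sigma\le C\int_{-1}^1r^{1-\alpha}dt$. Taking $\alpha=8/3$ gives
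$$\|u\|_{W^{3/2}}\le C\|u\|_{W^2_{4/3}}\le Ch^{-1/2}.$$
Taking $\alpha=2$ and $\alpha=4$ gives
$$\|w\|_{W^1}^2\le C(1+\log(1/h)+h/\delta)\le Ch^{-1/2},\qquad \|w\|_{W^2}^2\le C(h^{-2}+h\delta^{-3})\le Ch^{-7/2},$$
so $\|w\|_{W^{3/2}}\le C/h$. Therefore the odd functions
$$\psi_1=\HH^{-1}[au-a^2w],\qquad\psi_0=\HH^{-1}[a^2w]$$
have $L^2$ norms at most $C\kappa$.

\emph{Step 2: a law for $(Y,\bG)$.} Let $f^y=\psi_y+|\psi_y|+c_y$, where the constants $c_1$ and $c_0$ are such that $f^1$ and $f^0$ have integrals $1/2+2a^2$ and $1/2-2a^2$. For $\kappa$ small, the $c_y$ are positive and $\|f^0+f^1\|_{L^2}\le1$. Let $f^y$ be the density of $\bG$ on $\{Y=y\}$ and take $\phi(Y)=Y$. Because $|\psi_y|$ is even, \eqref{hem} gives
$$m=\tfrac12+2a^2,\qquad p=\tfrac12+au,\qquad g=\tfrac14+a^2+au-a^2w.$$
It follows that
$$q=p+\frac{a^2(1-u^2)(1-\eta(s_1/\delta))}{p}.$$
For $\kappa$ small, $p$ and $q$ take values in $[0.4,0.6]$. Let $\rho$ be the reflection which changes the sign of $s_3$. Then $p\circ\rho=1-p$. On $H^+$, the second term in $q$ vanishes outside $E_2$, and $\rho(E_2)=E_2$. Thus
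\begin{equation}\label{close}
\int_{H^+}(q+q\circ\rho-1)^2d\sigma\le Ca^4h\delta=C\kappa^4/n.
\end{equation}

\emph{Step 3: enforcing \eqref{a3}.} We use the classical device of rapid oscillation. The functions $\epsilon_k(\bg)=\mathrm{sign}(\sin(k\gamma_1))$ are odd and converge weakly to 0 in $L^2$. Replace $f^0$ and $f^1$ by $(1+\epsilon_k)f^0$ and $(1+\epsilon_k)f^1$, divided by their total mass, which tends to 1. Now \eqref{a3} holds. The indicators of hemispheres form a compact subset of $L^2$, so the new $p$ and $g$ converge uniformly to the old ones, and so does $m$. Fix $k$ so large that $p$ and $q$ take values in $[1/3,2/3]$, $\|f\|_{L^2}\le4$, $1/2+a^2\le m\le2/3$, and \eqref{close} holds with $C$ doubled.

\emph{Step 4: the two models.} Let $\bS$ be independent of $(Y,\bG)$, with density proportional to $1/p$ on $H^+$. This density lies between $1/(4\pi)$ and $1/\pi$. This is the first model. The second is the law of $(1-Y,\rho\bG,\rho\bS)$. Both belong to $\mathcal{M}_M$, they have the same $R$, and their means differ by at least $2a^2=2\kappa^2n^{-2/9}$.

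In both, $\bS$ given $R=1$ is uniform on $H^+$. Given $\bS$ and $R=1$, the outcome is Bernoulli with mean $q$ in the first and $1-q\circ\rho$ in the second. These means lie in $[1/3,2/3]$, so \eqref{close} bounds the Kullback--Leibler divergence between the laws of the data by $C\kappa^4$. This is at most $1/8$ for $\kappa$ small, and Pinsker's inequality gives the bound $1/4$. The last assertion is Le Cam's two-point bound (see Chapter 2 in \cite{T}), with $c=\kappa^2$.
\end{proof}

\subsection{An Estimator Which Attains the Bound}
The estimator averages $q$ over short arcs of the equator and looks for a crossing. On an arc of length $h$, both $p$ and $q$ can vary by $\sqrt h$. At a crossing only the product of these variations matters, so the bias is of order $h$.

There can be many empirical crossings, and bounding the largest error among them would lose a logarithm. We therefore average them with weights which depend little on any one arc. This borrows the exponential mechanism of \cite{MT} and its use against selection bias in adaptive data analysis \cite{DF}.

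Let $\phi$ take values in $[0,1]$. Set $N=\lfloor n^{1/9}\rfloor$, $h=\pi/N^2$, and $\delta=N^{-3}$. Indices are taken modulo $2N^2$. The arc $I_j=[jh,(j+1)h)$ is antipodal to $I_{j^*}$, where $j^*=j+N^2$. If $N=1$, set $\hat m=1/2$. Otherwise proceed as follows.

\begin{algorithm}\label{alg}
\begin{enumerate}
\item Cut $[0,2\delta)\times I_j$ into cells with sides $N^{-4}$ in $t$ and $\pi N^{-4}$ in $x$. Average the $\phi(Y_i)$ in each cell, using 0 for an empty cell. Let $Q_j$ be $3/2$ times the mean of the $N^3$ cell averages with $t<\delta$, minus $1/2$ times the mean of the $N^3$ others.
\item Let $D_j=Q_j-Q_{j^*}$. For $0\le j<N^2$, set $b_j=1$ if $D_j\ge0$, $b_j=-1$ otherwise, and $b_{j^*}=-b_j$. For all $j$, set $T_j=b_{j-N^2+1}+\dots+b_j$.
\item Let $\mathcal{C}=\{j:b_j=1,\ b_{j+1}=-1\}$, which is not empty. For $j\in\mathcal{C}$, set $\alpha_j=D_j/(D_j-D_{j+1})$, with $0/0=0$, and
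$$\hat m_j=(1-\alpha_j)Q_{j^*}+\alpha_jQ_{(j+1)^*}.$$
\item Let $\hat m$ be the projection on $[0,1]$ of $\sum_{j\in\mathcal{C}}e^{T_j}\hat m_j\big/\sum_{j\in\mathcal{C}}e^{T_j}$.
\end{enumerate}
\end{algorithm}
The algorithm uses neither $M$, nor the response rate, nor the law of $\bZ$.

\begin{theorem}\label{t4}
There is a constant $C$, depending only on $M$, such that, for all $n$, all models in $\mathcal{M}_M$, and all measurable $\phi$ with values in $[0,1]$,
$$\E\left[(\hat m-\E[\phi(Y)])^2\right]\le Cn^{-4/9}.$$
\end{theorem}
\begin{proof}
All constants depend only on $M$. Since $|\hat m-m|\le1$, we can assume that $n$ is large.

\emph{Step 1: regularity.} By \eqref{c1} and \eqref{hem}, $p$ and $g$ are bounded in $W^{3/2}$. Two hemispheres with poles $\bs$ and $\bs'$ differ by a set of area at most $C\|\bs-\bs'\|$. So, by the Cauchy--Schwarz inequality, $p$ and $g$ are H\"older with exponent $1/2$ and constant $C$. By \eqref{c3}, $p\ge1/(2M)$ on a band $|t|\le t_0$, where $t_0\in(0,1/2)$ depends only on $M$. On this band $q$ is also H\"older with exponent $1/2$, and it agrees with a function on $\R\times(\R/2\pi\mathbb{Z})$ of $W^{3/2}$ norm at most $C$. We assume $2\delta\le t_0$.

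The kernel $k=\frac321_{[0,1)}-\frac121_{[1,2)}$ has integral 1 and first moment 0. So its Fourier transform satisfies $|\hat k(\theta)-1|\le C\min(1,\theta^2)$. Fourier inversion in $t$ and the Cauchy--Schwarz inequality give, for $F\in W^{3/2}(\R\times(\R/2\pi\mathbb{Z}))$,
\begin{equation}\label{bias}
\left\|\int k(t)F(\delta t,\cdot)dt-F(0,\cdot)\right\|_{L^2}\le C\|F\|_{W^{3/2}}\left(\int\frac{\min(1,\delta^4\theta^4)}{|\theta|^3}d\theta\right)^{1/2}\le C\delta\|F\|_{W^{3/2}}.
\end{equation}

\emph{Step 2: the errors on the arcs.} By \eqref{c2}, the density of $\bS$ given $R=1$ is at least $1/(2M^2)$ on the cells. So each of the $4N^5$ cells has an expected count of at least $2c_0N$, for some $c_0>0$. By Chernoff's bound, all counts are at least $c_0N$ outside an event of probability at most $4N^5e^{-c_0N/4}\le Cn^{-1}$. We condition on instruments $(\bS_i)_{i\le n}$ outside this event for the rest of the proof.

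Let $\bar p_j$, $\bar q_j$, and $\bar g_j$ be the means of $p$, $q$, and $g$ over $\{0\}\times I_j$, and let $\xi_j=Q_j-\bar q_j$. The $\xi_j$ are independent, with variances at most $CN^{-3}N^{-1}\le Ch^2$. The oscillation of $q$ on a cell is at most $CN^{-2}\le Ch$. Hence $\E[Q_j]$ is within $Ch$ of the mean over $I_j$ of $\int k(t)q(\delta t,\cdot)dt$. By \eqref{bias}, this mean is within $C\delta h^{-1/2}\le Ch$ of $\bar q_j$. Thus
\begin{equation}\label{xi}
\E[\xi_j^2]\le Ch^2.
\end{equation}

\emph{Step 3: the error at a crossing.} Both $p$ and $q$ oscillate by at most $C\sqrt h$ on an arc, so $|\bar g_j-\bar p_j\bar q_j|\le Ch$. By \eqref{anti}, $\bar g_j+\bar g_{j^*}=m$ and $\bar p_j+\bar p_{j^*}=1$. Therefore $\Delta_j=Q_{j^*}+\bar p_jD_j-m$ satisfies
$$|\Delta_j|\le Ch+|\xi_j|+|\xi_{j^*}|.$$
Let $\zeta_j=|\xi_j|+|\xi_{j+1}|+|\xi_{j^*}|+|\xi_{(j+1)^*}|$ and $j\in\mathcal{C}$. We have $D_j\ge0\ge D_{j+1}$, $\alpha_j\in[0,1]$, and $(1-\alpha_j)D_j+\alpha_jD_{j+1}=0$. This yields
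$$\hat m_j-m=(1-\alpha_j)\Delta_j+\alpha_j\Delta_{j+1}-\alpha_j(\bar p_{j+1}-\bar p_j)D_{j+1}.$$
Now $|\bar p_{j+1}-\bar p_j|\le C\sqrt h$ and $|D_{j+1}|\le D_j-D_{j+1}\le C\sqrt h+\zeta_j$. Hence
\begin{equation}\label{cross}
|\hat m_j-m|\le C(h+\zeta_j)\qquad\text{for all }j\in\mathcal{C}.
\end{equation}

\emph{Step 4: the weights.} Because $T_{j+1}-T_j=2b_{j+1}$, the set $\mathcal{C}$ consists of the local maxima of $T$. Every other index is reached from one of them by a run of steps, each of which decreases $T$ by 2. So
$$\sum_ie^{T_i}\le\Big(1+2\sum_{l\ge1}e^{-2l}\Big)\sum_{j\in\mathcal{C}}e^{T_j}\le2\sum_{j\in\mathcal{C}}e^{T_j}.$$
Let $\omega_j=e^{T_j}/\sum_ie^{T_i}$ for all $j$. Jensen's inequality and \eqref{cross} give
$$(\hat m-m)^2\le Ch^2+C\sum_j\omega_j\zeta_j^2.$$
Define $\omega_j^\circ$ like $\omega_j$, after replacing $b_j$, $b_{j+1}$, $b_{j^*}$, and $b_{(j+1)^*}$ by 0. This changes each $T_i$ by at most 2, so $e^{-4}\omega_j\le\omega_j^\circ\le e^4\omega_j$. The remaining $b_i$ do not involve these four arcs, so $\omega_j^\circ$ is independent of $\zeta_j$. By \eqref{xi},
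$$\sum_j\E[\omega_j\zeta_j^2]\le e^4\sum_j\E[\omega_j^\circ]\,\E[\zeta_j^2]\le Ch^2\sum_j\E[\omega_j]=Ch^2.$$
We conclude because $h^2\le Cn^{-4/9}$.
\end{proof}

\subsection{Comparison with Complete Data}
The next result shows that the exponent $2/9$ is due to truncation. With complete data every direction is informative, and one can average over the whole equator.

\begin{theorem}\label{t5}
Suppose that the data are $n$ independent copies of $(R,RY,\bZ)$. There is an estimator $\tilde m$ with $\E[(\tilde m-\E[\phi(Y)])^2]\le Cn^{-2/3}$, uniformly over $\mathcal{M}_M$ and measurable $\phi$ with values in $[0,1]$.
\end{theorem}
\begin{proof}
Apply the first step of Algorithm \ref{alg} to the variables $R_i\phi(Y_i)$, whose regression function is $g$. Let $\tilde m$ be the projection of $N^{-2}\sum_jQ_j$ on $[0,1]$. By \eqref{anti}, $N^{-2}\sum_j\bar g_j=m$. Conditioning on the instruments as above, the variance of $N^{-2}\sum_jQ_j$ is at most $CN^{-2}h^2\le CN^{-6}$. By \eqref{bias}, the kernel contributes a bias of at most $C\delta=CN^{-3}$. By Morrey's inequality, the oscillation of $g$ on a cell is at most $CN^{-2}$ times the $L^4$ norm of $\nabla g$ on that cell. By H\"older's inequality, its mean over the $4N^5$ cells is at most $CN^{-13/4}\|g\|_{W^1_4}\le CN^{-3}$. The mean squared error is thus at most $CN^{-6}\le Cn^{-2/3}$.
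\end{proof}

\section{Application to Missing Data in Surveys}\label{s6}
The imputation method of \cite{G} draws from the law of $Y$ among nonrespondents. Suppose that the survey publishes its overall response rate, which is less than 1, and the records of the respondents. We have
$$\E[\phi(Y)|R=0]=\frac{\E[\phi(Y)]-\PP(R=1)\E[\phi(Y)|R=1]}{1-\PP(R=1)}.$$
So, by Theorem \ref{t2}, this law is identified throughout the model if and only if $\Sigma$ has no sign.

We finally consider the Gini index, which for $0\le Y\le1$ with distribution function $F_Y$ is
$$G=\frac{\int_0^1F_Y(y)(1-F_Y(y))dy}{\int_0^1(1-F_Y(y))dy}.$$

\begin{theorem}\label{t6}
Let $d=3$, $M\ge13$, and let the data be $n$ independent draws from the respondent law. There are positive constants $c$ and $C$, depending only on $M$, such that
$$cn^{-2/9}\le\inf_{\hat G}\sup_{\mathcal{M}_M}\E\left[(\hat G-G)^2\right]^{1/2}\le Cn^{-2/9}.$$
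Every confidence interval for $G$ with coverage at least $3/4$ throughout $\mathcal{M}_M$ has expected length at least $cn^{-2/9}$ under some model of the class. Both lower bounds hold even if the response rate is known. With $n$ independent copies of $(R,RY,\bZ)$, the risk $Cn^{-1/3}$ is attainable.
\end{theorem}
\begin{proof}
For a binary outcome, $G=1-\E[Y]$. So the lower bound on the risk follows from Theorem \ref{t3}, whose two models have the same response rate. Under either of them, the confidence interval contains both values of $G$ with probability at least $1-\frac14-\frac14-\frac14$. This gives the bound on its length.

For the upper bound, let $\hat F(y)$ be the output of Algorithm \ref{alg} for $\phi=1\{\cdot\le y\}$. By Theorem \ref{t4}, $\E\int_0^1(\hat F-F_Y)^2dy\le Cn^{-4/9}$. Take
$$\hat G=\frac{\int_0^1\hat F(1-\hat F)dy}{\max\big(\int_0^1(1-\hat F)dy,\,1/M\big)}.$$
Since $\E[Y]\ge1/M$, we have $|\hat G-G|\le C\int_0^1|\hat F-F_Y|dy$. The same argument with Theorem \ref{t5} gives the last statement.
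\end{proof}

The intervals in \cite{G} treat the imputation law as known, for simplicity. With a truncated sample and on the class $\mathcal{M}_M$, Theorem \ref{t6} shows that the error from estimating this law cannot be neglected, since it exceeds the sampling error $n^{-1/2}$ by a power of $n$ in the worst case.

\end{document}
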